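# Kaczmarz Algorithms with a Power of a Norm: Gaussian Width Complexity for $p>1$ and the Exponent $9/7$ for $p=1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Kaczmarz algorithms recover a structured tensor from one linear measurement at a time. Raising the regularizing norm to a power $p>1$ only reparametrizes the solutions of the recovery model, but we show that it can change the complexity of the algorithm polynomially. We consider exact Bregman projections, started at zero, with independent noiseless Gaussian measurements that are each used once. For every norm and every fixed $p>1$, with a suitably scaled regularization parameter, some iterate has relative error at most $\varepsilon$ within $O(w^2/\varepsilon^4)$ steps with high probability. Here $w$ is the Gaussian width of the signal class. With the nuclear norm, a $d\times d$ matrix of rank $r$ with equal nonzero singular values is thus recovered to relative error $1/4$ in $\Theta(rd)$ steps. For $p=1$, the same task takes $\Omega(r^{5/7}d^{9/7})$ steps for every regularization parameter, and one parameter attains this bound up to logarithms. The separation extends to high-order tensors under orthogonal transforms. We also give a restarted variant with $p=2$ that converges linearly for sparse and low-rank tensors.

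## 1 Introduction

The Kaczmarz algorithm solves a linear system by projecting onto one equation at a time, and its randomized version converges linearly [1]. Replacing orthogonal projections by Bregman projections leads to regularized variants for sparse and low-rank problems [2]. These variants have been proposed for online compressed sensing, where exact projections were reported to be much faster than fixed steps [3]. Chen and Qin [4] extended the framework to tensors. Henneberger and Qin [5] then replaced the $\ell_1$ and nuclear norms by their $p$-th powers, and found that $p=2$ performed best in their synthetic experiments.

The existing convergence theory does not say what the power contributes. The linear rates in [4, 5, 6] rest on a Euclidean estimate of the progress of one step. For Gaussian measurements of a tensor with $n$ entries, this estimate certifies a relative gain of order only $1/n$, whatever the structure of the solution. In the dual variable, an exact projection is an exact line search along a random direction, as in Random Pursuit [7]. Recent bounds for such line searches replace $n$ by the trace of a smoothness matrix [8], but for the dual objectives considered here that trace is again of order $n$.

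The natural benchmark is much smaller. Convex programs recover a signal from a number of Gaussian measurements proportional to a squared Gaussian width [9, 10]. Projected gradient descent [11] and multistage stochastic methods [12] achieve comparable counts with prescribed step sizes and radii. Kaczmarz sweeps have also been combined with hard thresholding [13]. We ask whether Bregman projections alone, with no step size and a single pass over the data, reach this benchmark. The answer depends on the power.

Our contributions, all for exact projections and independent noiseless Gaussian measurements, are the following.

1. For every norm and fixed $p>1$, with a suitably scaled parameter, the algorithm reaches any fixed relative accuracy in $O(w^2)$ steps (Theorem 4.1). There is no logarithmic loss and no further dependence on the dimension.
2. For $p=1$ and the nuclear norm, we determine the complexity of reaching relative error $1/4$, up to logarithms, for signals with square slices and equal nonzero singular values (Theorem 4.3). For $d\times d$ matrices of rank one it is $d^{9/7}$ with the best parameter, compared with $d$ for $p>1$.
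3. For $p=2$, restarting and truncating recovers sparse or low-rank tensors to relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ rounds of $O(w^2)$ projections (Theorem 5.1).

Section 2 fixes notation and lists the results we use. Section 3 describes the algorithm, Section 4 states the complexity bounds, and Section 5 treats restarts. Section 6 concludes, and the appendices contain the main proofs.

## 2 Preliminaries

Tensors in $\mathbb R^{n_1\times\cdots\times n_m}$ are written in calligraphic letters. We put $J=n_3\cdots n_m$ and $n=n_1n_2J$. In proofs we identify tensors with vectors in $\mathbb R^n$, use lowercase letters, and write $|\cdot|$ for the Frobenius norm. The letter $g$ denotes a standard Gaussian vector independent of everything else. The positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on $p$ in Appendix B.

**Definition 2.1** ([14]). Let $L$ be a real orthogonal transform along modes $3,\dots,m$, such as the DCT. Let $\operatorname{bdiag}(\mathcal X_L)$ be the block diagonal matrix formed by the $J$ frontal slices of $L(\mathcal X)$. The **tensor nuclear norm** $\|\mathcal X\|_*$ is the nuclear norm of this matrix. The **t-SVD rank** is the largest rank of a block. Matrices are the case $J=1$.

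**Definition 2.2.** For a norm $\|\cdot\|$ and $R>0$, the associated **Gaussian width** is
$$w=\mathbb E\sup\{\langle g,x\rangle:\ \|x\|\le R,\ |x|\le1\}.$$

**Definition 2.3.** A convex function $G$ is **1-smooth** if $\nabla G$ is 1-Lipschitz. Its **smoothing gap** is
$$\psi_\sigma(z)=\mathbb E\,G(z+\sigma g)-G(z).$$
The gap is nonnegative, convex and nondecreasing in $\sigma\ge0$, and it is at most $n\sigma^2/2$.

We use the following known results.

**(G1)** If $\phi$ is 1-Lipschitz, then $\operatorname{Var}\phi(g)\le1$ and $\mathbb P(\phi(g)-\mathbb E\phi(g)>t)\le e^{-t^2/2}$.

**(G2)** For a standard Gaussian $N\times K$ matrix with $N\ge K$, the largest singular value has mean at most $\sqrt N+\sqrt K$, and the smallest has mean at least $\sqrt N-\sqrt K$ [15]. Both concentrate by (G1).

**(G3)** If $\phi$ is convex and 1-Lipschitz, and $a_1,\dots,a_K$ are independent standard Gaussian vectors, then
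$$\mathbb E\min_{|y|=1}\phi\Big(\sum_i y_ia_i\Big)\ge\mathbb E\phi(g)-\sqrt K-1.$$
This is Gordon's min–max comparison [16], applied to $\phi(z)=\max_{|x|\le1}(\langle z,x\rangle-\phi^*(x))$.

**(G4)** Let $P_\rho\Phi(a)=\mathbb E\Phi(\rho a+\sqrt{1-\rho^2}\,g)$. In Gaussian $L^q$ norms, Nelson's inequality [17] gives $\|P_\rho\Phi\|_2\le\|\Phi\|_{1+\rho^2}$. Stein's maximal inequality [18], in the form obtained from Rota's theorem, gives $\|\sup_{0\le\rho<1}|P_\rho\Phi|\|_{1+\eta}\le(C/\eta)\|\Phi\|_{1+\eta}$ for $0<\eta\le1$.

**(G5)** Divide a standard Gaussian $d\times d$ matrix by $\sqrt d$. The expected empirical distribution of its singular values is within Kolmogorov distance $Cd^{-1/2}$ of the law with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ [19, Theorem 1.1].

## 3 Proposed Algorithm

Let $\hat{\mathcal X}\ne0$ be fixed. We observe $b_k=\langle\mathcal A_k,\hat{\mathcal X}\rangle$ for $k=1,2,\dots$, where the tensors $\mathcal A_k$ are independent and have independent $N(0,1)$ entries. For a norm $\|\cdot\|$, a power $p\ge1$ and $\lambda>0$, consider
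$$\min_{\mathcal X}\ f(\mathcal X):=\lambda\|\mathcal X\|^p+\tfrac12\|\mathcal X\|_F^2\quad\text{s.t.}\quad\langle\mathcal A_k,\mathcal X\rangle=b_k .\tag{1}$$

### 3.1 Proximal Operator

The map $\nabla f^*$ is the proximal operator of $\lambda\|\cdot\|^p$. The relation $x=\nabla f^*(z)$ is equivalent to
$$z=x+\mu\xi,\qquad \mu=\lambda p\|x\|^{p-1},\qquad \xi\in\partial\|x\|.\tag{2}$$
Hence a nonzero solution of (1) also solves (1) with $p=1$ and parameter $\mu$. The power therefore does not enlarge the set of tensors that the model can recover.

For the $\ell_1$ norm, $\nabla f^*$ is soft thresholding at level $\mu$. When $p>1$, this level is the root of $\mu=\lambda p(\sum_i(|z_i|-\mu)_+)^{p-1}$; see [20]. For the nuclear norm, the same rule acts on singular values.

**Remark 3.1.** We always use this exact operator. The closed form in [5, Lemma 3.1] can differ from it when entries are thresholded to zero. For $z=(1,0)$, $p=2$ and $\lambda=1/2$, it gives $(2/3,0)$, whereas the minimizer is $(1/2,0)$.

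### 3.2 Sparse and Low Rank Tensor Recovery

We use the exact Bregman projections of [2, 3] with the regularizer in (1).

> **Algorithm 1.** Exact regularized Kaczmarz with power $p$
>
> **Initialize:** $\mathcal Z^{(0)}=\mathcal X^{(0)}=0$.
>
> **For** $k=1,2,\dots$:
> 1. Let $t_k$ be the solution of least absolute value of $\langle\mathcal A_k,\nabla f^*(\mathcal Z^{(k-1)}+t\mathcal A_k)\rangle=b_k$.
> 2. Set $\mathcal Z^{(k)}=\mathcal Z^{(k-1)}+t_k\mathcal A_k$ and $\mathcal X^{(k)}=\nabla f^*(\mathcal Z^{(k)})$.

The step $t_k$ minimizes, along the line $z_{k-1}+ta_k$, the Bregman distance
$$G(z)=f^*(z)-\langle z,\hat x\rangle+f(\hat x).$$
This function is convex, coercive and 1-smooth, so $t_k$ is well defined. Since $f$ is 1-strongly convex,
$$\nabla G(z_k)=x_k-\hat x,\qquad \tfrac12|x_k-\hat x|^2\le G(z_k)\le G(z_{k-1})\le f(\hat x).\tag{3}$$

**Remark 3.2.** The constraints in (1) are scalar, as in the low-rank model of [6]. Under the t-product constraint $\mathcal A*_L\mathcal X=\mathcal B$ of [5], the tensor nuclear norm has no effect on the solution. Indeed, project the columns of each transformed slice of $\mathcal X$ onto the row space of the corresponding slice of $\mathcal A$. This preserves feasibility and increases no singular value. The solution is thus the one of least Frobenius norm for all $\lambda$ and $p$; compare [21].

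## 4 Convergence Analysis

We measure complexity by the first time the relative error is at most $\varepsilon$:
$$\tau_\varepsilon=\min\{k:\ \|\mathcal X^{(k)}-\hat{\mathcal X}\|_F\le\varepsilon\|\hat{\mathcal X}\|_F\}.$$
This counts both projections and measurements.

**Theorem 4.1.** *Let $p>1$ and let $\|\cdot\|$ be any norm. Suppose that $\|\hat{\mathcal X}\|\le R\|\hat{\mathcal X}\|_F$, and let $w$ be as in Definition 2.2. Choose $\lambda$ such that*
$$\tfrac12\le\lambda R^p\|\hat{\mathcal X}\|_F^{p-2}\le2.\tag{4}$$
*There is a constant $C_p$, depending only on $p$, such that for every $\varepsilon\in(0,1)$,*
$$\mathbb P\big(\tau_\varepsilon\le C_p\,w^2/\varepsilon^4\big)\ge1-e^{-w/\varepsilon}.$$

For $p=2$ one can take $\lambda=R^{-2}$, which does not involve the size of the signal.

**Corollary 4.2.** *Fix $p>1$ and $\varepsilon$, and assume (4). The following bounds hold with the probability given in Theorem 4.1.*

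1. *If $\hat{\mathcal X}$ has at most $s$ nonzero entries, then the $\ell_1$ norm with $R=\sqrt s$ gives $\tau_\varepsilon=O(s\log(en/s))$.*
2. *If $\hat{\mathcal X}$ has t-SVD rank at most $r$, then the tensor nuclear norm with $R=\sqrt{Jr}$ gives $\tau_\varepsilon=O(Jr(n_1+n_2+\log J))$.*

*Proof.* In the first case $w^2\le Cs\log(en/s)$ [10]. In the second, (G1) and (G2) give $w\le R(\sqrt{n_1}+\sqrt{n_2}+\sqrt{2\log J})$. ∎

The next theorem shows that the restriction $p>1$ is necessary.

**Theorem 4.3.** *Use the tensor nuclear norm with $n_1=n_2=d$, where $d$ exceeds an absolute constant and $\log J\le d^{1/3}$. Suppose that every block of $\operatorname{bdiag}(\hat{\mathcal X}_L)$ has rank $r$, and that all $Jr$ nonzero singular values are equal. Put*
$$K_0=J\,r^{5/7}d^{9/7}.$$
*With probability at least $1-\exp(-cd^{3/7})$, the following hold.*

- *(a) For $p=1$ and all $\lambda>0$ simultaneously, $\tau_{1/4}\ge cK_0$.*
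- *(b) For $p=1$ and $\lambda=\|\hat{\mathcal X}\|_F/\sqrt{Jr}$, we have $\tau_{1/4}\le K_0(\log n)^C$.*
- *(c) For all $p\ge1$ and $\lambda>0$ simultaneously, $\tau_{1/4}\ge cJrd$.*

For these signals, Corollary 4.2 and part (c) give $\tau_{1/4}=\Theta(Jrd)$ for each fixed $p>1$. The best choice of $\lambda$ for $p=1$ is slower by a factor of $(d/r)^{2/7}$, up to logarithms.

**Remark 4.4.** The proof of (a) applies to arbitrary step sizes, provided $\mathcal X^{(1)}\ne0$. It does not apply to small steps that keep the first iterates at zero.

The two proofs isolate the role of the power. For $p=1$, the first projection raises the spectrum of a pure noise matrix to the fixed threshold $\lambda$. Later steps can add very little variance without pushing many singular values over that threshold, and the square-root edge of the spectrum quantifies this. For $p>1$, the threshold in (2) grows with the iterate, which confines the iterates to a set of width $O(w)$.

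The difficulty in both upper bounds is that the line search could stall at a point where $\Delta G$ is of order $n$. Proposition A.3 excludes this, although each step size is chosen after its direction has been seen.

## 5 Extensions

For $p=2$, condition (4) is invariant under scaling of the signal. The same parameter can therefore be reused on successive residuals.

Suppose that $\hat{\mathcal X}$ is $s$-sparse or has t-SVD rank at most $r$. Use the corresponding norm, with $R=\sqrt{2s}$ or $R=\sqrt{2Jr}$, and let $\Pi$ be a best Frobenius approximation in the corresponding class.

> **Algorithm 2.** Restarted exact regularized Kaczmarz
>
> **Initialize:** $\mathcal Y=0$, $p=2$, $\lambda=R^{-2}$.
>
> **Repeat** $N$ times, with fresh measurements:
> 1. Draw $M$ test measurements.
> 2. Run $K$ steps of Algorithm 1 on the data $b_k-\langle\mathcal A_k,\mathcal Y\rangle$.
> 3. Keep the iterate $\mathcal X$ for which $\mathcal Y+\mathcal X$ has the least squared test residual.
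> 4. Replace $\mathcal Y$ by $\Pi(\mathcal Y+\mathcal X)$.

**Theorem 5.1.** *Let $\delta\in(0,1)$, $K=\lceil Cw^2\rceil$ and $M=\lceil C\log(K/\delta)\rceil$, with $C$ sufficiently large. With probability at least $1-N(\delta+e^{-8w})$, the output of Algorithm 2 satisfies*
$$\|\mathcal Y-\hat{\mathcal X}\|_F\le2^{-N}\|\hat{\mathcal X}\|_F .$$

*Proof.* At the start of a round, the residual $e=\hat x-y$ satisfies $\|e\|\le R|e|$. If $e=0$, all iterates vanish. Otherwise Theorem 4.1 gives an iterate within $|e|/8$ of $e$, except with probability $e^{-8w}$.

The test measurements are independent of the $K+1$ candidates. Except with probability $2(K+1)e^{-cM}\le\delta$, every mean squared test residual is within a factor of 2 of the corresponding squared error. The selected iterate then has error at most $|e|/4$. Since $\hat x$ belongs to the class, applying $\Pi$ at most doubles this error. ∎

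The algorithm stores $O(M)$ tensors. It needs no information on the size of the signal or on its smallest nonzero entry or singular value.

## 6 Conclusions and Future Works

With exact projections and Gaussian measurements, any fixed power $p>1$ lets a suitably scaled Kaczmarz algorithm reach fixed accuracy in $O(w^2)$ steps. For the low-rank signals of Theorem 4.3, no parameter achieves this with $p=1$ when $r\ll d$. Our bounds for Algorithm 1 concern the first accurate iterate rather than the last, and we do not claim that the factor $\varepsilon^{-4}$ is sharp. Noisy data, structured measurements and repeated passes over a fixed system remain open.

## Appendix A. Exact Line Search Along Gaussian Directions

In this appendix, $G$ is any 1-smooth convex function on $\mathbb R^n$. Its Hessian exists almost everywhere and has eigenvalues in $[0,1]$.

Gaussian smoothing is a familiar potential in online learning [22]. The change of variables in our first lemma is that of transport proofs of Gaussian inequalities [23], and related variance bounds appear in [24].

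**Lemma A.1.** *For all $z$, $s>0$ and $u\ge1$:*

1. *$\mathbb P\big(\Delta G(z+sg)\ge C(\psi_{2s}(z)/s^2+u)\big)\le e^{-u}$.*
2. *If $\psi_s(z)/s^2\ge C$, then $\mathbb P\big(\Delta G(z+sg)\ge c\,\psi_s(z)/s^2\big)\ge1/2$.*

*Proof.* Let $h(x)=s^{-2}[G(z+sx)-G(z)-s\langle\nabla G(z),x\rangle]$. Then
$$\Delta h(x)=\Delta G(z+sx),\qquad \mathbb Eh(g)=\psi_s(z)/s^2,\qquad \mathbb Eh(2g)=\psi_{2s}(z)/s^2.$$
Since $h$ is convex and 1-smooth with minimum $h(0)=0$,
$$\tfrac12|\nabla h(x)|^2\le h(x)\le\langle x,\nabla h(x)\rangle\le h(2x)-h(x).$$
In particular, $\sqrt h$ is $2^{-1/2}$-Lipschitz.

For $\beta\in\{1,-1/2\}$, the map $x\mapsto x+\beta\nabla h(x)$ is a bi-Lipschitz bijection. Changing variables gives
$$\mathbb E\Big[\det(I+\beta\nabla^2h(g))\,e^{-\beta\langle g,\nabla h(g)\rangle-\beta^2|\nabla h(g)|^2/2}\Big]=1.$$
For $t\in[0,1]$ we have $1+t\ge2^t$ and $1-t/2\ge2^{-t}$. Consequently,
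$$\mathbb E\big[2^{\Delta h(g)}e^{-h(2g)}\big]\le1,\qquad \mathbb E\big[2^{-\Delta h(g)}e^{h(g)/4}\big]\le1.$$

By Markov's inequality and (G1), each of the bounds
$$\Delta h(g)\log2\le h(2g)+u+1,\qquad h(2g)\le2\mathbb Eh(2g)+8(u+1)$$
fails with probability at most $e^{-u-1}$. This proves part 1.

Similarly, $\Delta h(g)\log 2\ge h(g)/4-\log4$ with probability at least $3/4$. If $\mathbb Eh(g)$ is large, then $h(g)\ge\mathbb Eh(g)/2$ with probability at least $3/4$. This proves part 2. ∎

**Lemma A.2.** *For every Borel function $\Phi:\mathbb R^n\to[0,1]$ and every $u\ge1$,*
$$\mathbb E\sup_{|\rho|<1}\frac{P_\rho\Phi(g)}{(1+u\rho^2)^3}\le C\big(\mathbb E\Phi(g)+e^{-u}\big).$$

*Proof.* Put $\alpha=\max\{\mathbb E\Phi(g),e^{-u}\}$. Then $\|\Phi\|_{1+\eta}\le\alpha^{1/(1+\eta)}\le\alpha e^{u\eta}$. Stein's inequality with $\eta=1/u$, together with reflection, gives $\mathbb E\sup_{|\rho|<1}P_\rho\Phi\le Cu\alpha$. Thus the range $|\rho|>1/2$ contributes at most $C\alpha$.

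Now fix $\rho_0\le1/2$ and write the Hermite expansion $P_\rho\Phi=\sum_j\rho^j\Phi_j$. Nelson's inequality gives
$$(2\rho_0)^j\|\Phi_j\|_2\le\|P_{2\rho_0}\Phi\|_2\le\alpha e^{4u\rho_0^2}.$$
With $\kappa=\lceil6u\rho_0^2\rceil$, it follows that $\mathbb E\sum_{j>\kappa}\rho_0^j|\Phi_j|\le\alpha$.

The truncation $Q(\rho)=\sum_{j\le\kappa}\rho^j\Phi_j$ therefore satisfies $\mathbb E|Q(\rho)|\le2\alpha$ on $[-\rho_0,\rho_0]$. Expansion in Legendre polynomials shows that the maximum of $|Q|$ on this interval is at most $(\kappa+1)^2$ times its average. Hence
$$\mathbb E\sup_{|\rho|\le\rho_0}P_\rho\Phi\le C(1+u\rho_0^2)^2\alpha.$$

Let $i_0\ge1$ be least with $u\le4^{i_0}$. The range $|\rho|\le2^{-i_0}$ contributes at most $C\alpha$. For $1\le i<i_0$, the range $2^{-i-1}<|\rho|\le2^{-i}$ contributes at most $C\alpha4^i/u$. Summing completes the proof. ∎

**Proposition A.3.** *Fix $z_0$, an integer $T\ge0$, $\theta>0$ and $u\ge1$. Let $a_1,\dots,a_T$ be independent standard Gaussian vectors. Let $z_i=z_{i-1}+t_ia_i$, where $t_i$ is any measurable function of $a_1,\dots,a_i$. Define*
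$$v_i=\theta^2+\sum_{j=i}^Tt_j^2,\qquad\sigma^2=v_1,\qquad H=1+T+\log\frac\sigma\theta+\sum_{i=1}^T\log\Big(1+\frac{ut_i^2}{v_i}\Big).$$
*There are absolute constants $c_0,C_0$ such that, with probability at least $1-2e^{-u/2}$,*
$$H\le c_0u\quad\Longrightarrow\quad\psi_\theta(z_T)\le C_0\theta^2\Big(\frac{\psi_{3\sigma}(z_0)}{\sigma^2}+u\Big).$$

*Proof.* Fix an integer $j\ge2$, put $s=\theta\sqrt j$, and define
$$B_j=\{y:\ \Delta G(y)\ge C(\psi_{2s}(z_0)/s^2+u)\}$$
with the constant from part 1 of Lemma A.1. Let $r_i=s^2-t_1^2-\dots-t_i^2$. While $r_i>0$, define
$$Q_i=\mathbb P_g(z_i+\sqrt{r_i}\,g\in B_j)+e^{-u},\qquad M_i^{(j)}=Q_i\prod_{l\le i}\frac1{C'(1+ut_l^2/r_{l-1})^3}.$$
Set $M_i^{(j)}=0$ once $r_i\le0$.

Condition on $a_1,\dots,a_{i-1}$, and let $\Phi(x)=\mathbf 1_{B_j}(z_{i-1}+\sqrt{r_{i-1}}\,x)$. If $r_i>0$, then
$$Q_i=P_\rho\Phi(a_i)+e^{-u},\qquad\rho=t_i/\sqrt{r_{i-1}}.$$
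By Lemma A.2, $M_i^{(j)}$ is a supermartingale for a suitable absolute constant $C'$. Its initial value is at most $2e^{-u}$. Apply Markov's inequality to $\sum_{j\ge2}j^{-2}M_T^{(j)}$. With probability at least $1-2e^{-u/2}$,
$$M_T^{(j)}\le j^2e^{-u/2}\quad\text{for all }j\ge2.$$

On this event, take $j=\lfloor\sigma^2/\theta^2\rfloor+1$. Then $\sigma^2<s^2\le2\sigma^2$, $r_{i-1}\ge v_i$ and $\theta^2<r_T\le2\theta^2$. It follows that $Q_T\le e^{CH-u/2}$. Since $H\ge1$, this is less than $1/2$ whenever $H\le c_0u$ and $c_0$ is small.

Part 2 of Lemma A.1, applied at $z_T$ with scale $\sqrt{r_T}$, now forces
$$\psi_{\sqrt{r_T}}(z_T)/r_T\le C(\psi_{2s}(z_0)/s^2+u).$$
The claim follows from $2s\le3\sigma$ and the monotonicity of the gap. ∎

Given $\varepsilon>0$, call $z$ **$\theta$-regular** if $|\nabla G(z)|\ge\varepsilon$ and $\psi_\theta(z)\le\varepsilon\theta/400$.

**Lemma A.4.** *Let $z$ be $\theta$-regular and let $a$ be standard Gaussian. With probability at least $3/4$, every minimizer $t$ of $G(z+ta)$ satisfies*
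$$|t|\ge\theta/2,\qquad G(z+ta)\le G(z)-\varepsilon\theta/10.\tag{5}$$

*Proof.* Put $\zeta=|\langle\nabla G(z),a\rangle|$ and $\beta=G(z+\theta a)+G(z-\theta a)-2G(z)\ge0$. We have $\mathbb P(\zeta<\varepsilon/5)\le0.16$. Since $\mathbb E\beta=2\psi_\theta(z)$, we also have $\mathbb P(\beta>\varepsilon\theta/10)\le0.05$.

Outside these events, convexity shows that one choice of sign gives
$$G(z\pm\theta a)-G(z)\le\beta-\theta\zeta\le-\theta\zeta/2.$$
On the other hand, $G(z+ta)-G(z)\ge-|t|\zeta$ for every $t$. Both claims follow. ∎

Suppose that scales $\theta_i$ are chosen as functions of $a_1,\dots,a_i$. Call step $i$ **good** if $z_{i-1}$ is not $\theta_{i-1}$-regular, or if (5) holds with $\theta=\theta_{i-1}$. By Lemma A.4 and Azuma's inequality, for any fixed run of $j$ consecutive steps,
$$\mathbb P(\text{fewer than }j/2\text{ of the steps are good})\le e^{-j/8}.\tag{6}$$

## Appendix B. Proof of Theorem 4.1

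Rescale the signal and the norm so that $|\hat x|=R=1$. Then $\lambda\in[1/2,2]$, $G(0)\le5/2$ and $w\ge\sqrt{2/\pi}$.

**Step 1: The iterates remain in a set of width $O(w)$.** By (3), $|x_k|<4$ and $f^*(z_k)\le\langle z_k,\hat x\rangle$. By (2),
$$f^*(z_k)=\tfrac12|x_k|^2+(p-1)\lambda\|x_k\|^p,\qquad \langle z_k,\hat x\rangle\le|x_k|+\lambda p\|x_k\|^{p-1}.$$
Therefore
$$\lambda\|x_k\|^{p-1}\big((p-1)\|x_k\|-p\big)\le\tfrac12,$$
which implies $\|x_k\|\le(p+1)/(p-1)$. This is where the bound on the iterates requires $p>1$. It also gives $|\langle z_k,\hat x\rangle|\le C$, and hence $|t_kb_k|\le C$.

Let $N(x)=\max\{\|x\|,|x|\}$ and let $N^\circ$ be its dual norm. Then $\mathbb EN^\circ(g)=w$, and $\mathbb EN^\circ(g)^2\le3w^2$ by (G1).

Put $B=4+(p+1)/(p-1)$. In the definition of $G$, replace $f^*$ by the conjugate $F$ of the restriction of $f$ to $\{N\le B\}$. The new function is still convex and 1-smooth. It agrees with the old one near every $z_k$, because $N(x_k)<B$. Thus (3) remains valid, and each $t_k$ is still an exact line minimizer.

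The function $F$ is $B$-Lipschitz with respect to $N^\circ$. Also $f\ge cN^{p+1}$ on $\{N\le B\}$, so $0\le F\le C(N^\circ)^q$, where $q=1+1/p\in(1,2)$. For all $z$ and $\sigma$, we obtain
$$\psi_\sigma(z)\le C\sigma w,\qquad\psi_\sigma(0)\le C(\sigma w)^q.\tag{7}$$

**Step 2: Parameters.** We will choose $C_1$ large in terms of $p$, and then $C_2$ large in terms of $p$ and $C_1$. Set
$$\ell=\lceil C_2w^2/\varepsilon^2\rceil,\qquad u=C_1\ell,\qquad\theta=\frac{\varepsilon}{800C_0u},\qquad K=\ell+\Big\lceil\frac{60}{\varepsilon\theta}\Big\rceil,$$
and
$$y_k=\min\{1,(k+\sqrt\ell)/\ell\},\qquad\theta_k=\theta y_k^p.$$
Then $K\le C_pw^2/\varepsilon^4$ and $K\le CC_1\ell^2$. Consider the event on which the following hold during the first $K$ steps.

- In every run of at least $\sqrt\ell$ steps, at least half of the steps are good.
- Proposition A.3 holds for every segment $z_{k-T},\dots,z_k$, with parameters $\theta_k$ and $u$.
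- Every step satisfies $|t_i|\le Ce^{\sqrt\ell}$.

For the second condition, we apply the proposition conditionally on the past of the segment. For the third, we use $|t_ib_i|\le C$ and $b_i\sim N(0,1)$. By (6) and a union bound, the event fails with probability at most
$$(K+1)^2\big(e^{-\sqrt\ell/8}+2e^{-u/2}+e^{-\sqrt\ell}\big)\le e^{-w/\varepsilon}$$
when $C_2$ is large.

Work on this event and suppose that $\tau_\varepsilon\ge K$. We prove by induction that $z_k$ is $\theta_k$-regular for every $k<K$. Assume that this holds at all times before $k$.

**Step 3: Choice of a segment.** Let $S_j=t_{k-j+1}^2+\dots+t_k^2$, and suppose that $2\sqrt\ell\le j\le k$. The last $\lceil j/2\rceil$ steps start at indices $i\ge(k-1)/2$, for which $\theta_i\ge2^{-p}\theta_k$. At least half of these steps are good. By (5),
$$S_j\ge\gamma j\theta_k^2\qquad(2\sqrt\ell\le j\le k),\qquad\gamma=4^{-p-2}.\tag{8}$$

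Let $T$ be the least $j\le k$ with $S_j\ge\gamma\ell\theta^2$. If there is no such $j$, let $T=k$. By (8), $T\le\min\{k,\ell\}$. We apply Proposition A.3 to the last $T$ steps, so that $\sigma^2=\theta_k^2+S_T$.

Index the logarithmic terms of $H$ backward by $j$. For $2\sqrt\ell\le j<T$, inequality (8) gives
$$\log\Big(1+\frac{ut_{k-j+1}^2}{\theta_k^2+S_j}\Big)\le\frac{t_{k-j+1}^2}{\theta^2}+\log\frac{u}{\gamma j}+2\log\frac\theta{\theta_k}.$$
We sum the three terms on the right separately.

- The first terms sum to at most $\gamma\ell$, by the minimality of $T$.
- The second terms sum to at most $\ell\log(eC_1/\gamma)$.
- The third terms vanish if $k\ge\ell$. Otherwise they sum to at most $2pk\log(\ell/k)\le p\ell$.

There are at most $2\sqrt\ell+1$ remaining indices, and each contributes at most $\log(1+u)$. Moreover, $\log(\sigma/\theta_k)\le\sqrt\ell+C\log(C_1\ell)$. Thus, for large $C_2$,
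$$H\le\ell\big(p+4+\log(eC_1/\gamma)\big).$$
Choose $C_1$ so that the right side is at most $c_0C_1\ell=c_0u$. Proposition A.3 then gives
$$\frac{\psi_{\theta_k}(z_k)}{\theta_k}\le C_0\theta_k\frac{\psi_{3\sigma}(z_{k-T})}{\sigma^2}+\frac{\varepsilon}{800}.\tag{9}$$

**Step 4: Closing the induction.** If $S_T\ge\gamma\ell\theta^2$, then (7) bounds the first term on the right of (9) by $Cw/\sqrt\ell$.

Otherwise $T=k$ and $z_{k-T}=0$. In this case $\sigma\ge cy_k\sqrt\ell\,\theta_k$. This follows from $\sigma\ge\theta_k$ when $k<2\sqrt\ell$, and from (8) when $k\ge2\sqrt\ell$. Using (7) and $\theta_k^{q-1}=\theta^{q-1}y_k$, we bound the same term by
$$Cw^q\theta_k^{q-1}(y_k\sqrt\ell)^{q-2}\le Cw^q\theta^{q-1}\ell^{q/2-1}\le C\varepsilon\Big(\frac{w}{\varepsilon\sqrt\ell}\Big)^q.$$

In both cases the term is at most $\varepsilon/800$ for large $C_2$. Hence $z_k$ is $\theta_k$-regular, which completes the induction.

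Finally, at least half of the steps $\ell+1,\dots,K$ are good, and each good step decreases $G$ by at least $\varepsilon\theta/10$. The total decrease is at least $3>G(0)$, which contradicts (3). Therefore $\tau_\varepsilon<K$. ∎

## Appendix C. Proof of Theorem 4.3

Identify each tensor with $\operatorname{bdiag}(\mathcal X_L)$. Since $L$ is orthogonal, a measurement consists of $J$ independent standard Gaussian blocks. Normalize $|\hat x|=1$ and put
$$R=\sqrt{Jr},\qquad\eta_*=(r/d)^{1/7},\qquad\text{so that}\quad K_0=n\eta_*^5=R^2d/\eta_*^2.$$
Then $\hat x=UV^\top/R$, where $U$ and $V$ have $R^2$ orthonormal columns.

We say that an event holds *with high probability* if it fails with probability at most $\exp(-cd^{3/7})$. Since $\log n\le2d^{1/3}$, union bounds over polynomially many events in $n$ preserve this property.

Let $D(z,\mu)$ be the Frobenius distance from $z$ to the operator norm ball of radius $\mu$. Its square is the sum of $(\varsigma-\mu)_+^2$ over the singular values $\varsigma$ of $z$. It is convex, even and 1-Lipschitz in $z$, nonincreasing in $\mu$, and jointly homogeneous. For $p=1$,
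$$f^*(z)=\tfrac12D(z,\lambda)^2,\qquad|x_k|=D(z_k,\lambda).$$

**Lemma C.1.** *For $d^{-0.3}\le\delta\le1$, both the mean and the $L^2$ norm of $D(g,2\sqrt d(1-\delta))$ lie between $c\sqrt n\,\delta^{7/4}$ and $C\sqrt n\,\delta^{7/4}$.*

*Proof.* Let $\nu(x)$ be the expected fraction of singular values of $g$ that exceed $2\sqrt d(1-x)$. Then
$$\mathbb ED^2=8n\int_{-\infty}^\delta(\delta-x)\nu(x)\,dx.$$
By (G5), $\nu(x)=\Theta(x_+^{3/2})+O(d^{-1/2})$ for $x\le1$. By (G1) and (G2), $\nu(x)\le e^{-2dx^2}$ for $x<0$. The integral is therefore
$$\Theta(\delta^{7/2})+O(\delta^2d^{-1/2})+O(e^{-2d\delta^2})=\Theta(\delta^{7/2}).$$
The bound on the mean follows from $\operatorname{Var}D\le1$. ∎

Write $s_k=(t_2^2+\dots+t_k^2)^{1/2}$, with $s_0=s_1=0$.

**Lemma C.2.** *There is an absolute constant $c_1\in(0,1)$ such that the following holds for $p=1$ and each $\eta\in[d^{-1/7},1]$. With high probability, for all $\lambda>0$ and $k\le c_1n\eta^5$,*
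$$s_k\le\eta|t_1|+\frac{C|x_k|}{\sqrt n\,\eta^{5/2}}.$$

*Proof.* Put $K=\lfloor c_1n\eta^5\rfloor$ and $\mu=2\sqrt d(1+\eta^2/8)$. Since $d\eta^4\ge d^{3/7}$, we have $\|a_1\|_{\rm op}\le\mu$ with high probability.

The matrix $a_1+\eta g$ has the law of $\sqrt{1+\eta^2}\,g$, and $\mu/\sqrt{1+\eta^2}\le2\sqrt d(1-\eta^2/8)$. Lemma C.1 and (G1) therefore give, with high probability over $a_1$,
$$\mathbb E_gD(a_1+\eta g,\mu)\ge2c_2\sqrt n\,\eta^{7/2}$$
for an absolute constant $c_2>0$. Here we used $\sqrt n\,\eta^{7/2}\ge\sqrt d$.

Condition on such an $a_1$ and define
$$\phi(y)=D\Big(a_1+\sum_{i=2}^Ky_ia_i,\ \mu\Big).$$
By (G3) and (G1), with probability at least $1-e^{-K/2}$,
$$\min_{|y|=\eta}\phi(y)\ge2c_2\sqrt n\,\eta^{7/2}-3\eta\sqrt K\ge c_2\sqrt n\,\eta^{7/2},$$
provided $c_1$ is small. Since $\phi$ is convex and $\phi(0)=0$,
$$\phi(y)\ge c_2\sqrt n\,\eta^{5/2}|y|\qquad\text{whenever }|y|\ge\eta.$$

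Almost surely $\langle a_1,x_1\rangle=b_1\ne0$. Hence $x_1\ne0$, which forces $\lambda<|t_1|\mu$. Taking $y=(t_2,\dots,t_k,0,\dots,0)/t_1$, we obtain
$$|x_k|=D(z_k,\lambda)\ge D(z_k,|t_1|\mu)=|t_1|\phi(y).$$
Thus either $s_k<\eta|t_1|$, or $|x_k|\ge c_2\sqrt n\,\eta^{5/2}s_k$. ∎

**Lemma C.3.** *If $|x-\hat x|\le1/4$ and $z=x+\mu\xi$, with $\mu\ge0$ and $\xi\in\partial\|x\|_*$, then*
$$\langle z,\hat x\rangle\ge(1+\mu R)/5,\qquad|z|\le2+\mu\sqrt{Jd}.$$

*Proof.* The second bound follows from $\|\xi\|_{\rm op}\le1$. For the first, note that $\langle x,\hat x\rangle\ge3/4$. Put $W=(xx^\top)^{1/2}=\xi x^\top$ and $W'=(x^\top x)^{1/2}$. The singular value decomposition of $x$ and the Cauchy–Schwarz inequality give
$$\tfrac9{16}R^2\le\langle x,UV^\top\rangle^2\le\operatorname{tr}(U^\top WU)\operatorname{tr}(V^\top W'V)\le\tfrac54R\operatorname{tr}(U^\top WU).$$
Consequently,
$$\langle\xi,\hat x\rangle=\operatorname{tr}(U^\top WU)-\operatorname{tr}\big(U^\top\xi(x-\hat x)^\top U\big)\ge\tfrac9{20}R-\tfrac14R=\tfrac15R.$$
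Adding the two contributions proves the claim. ∎

**Proof of (c).** By (G2), with high probability $|\sum_iy_ia_i|\ge\frac12\sqrt n\,|y|$ for all $y$ supported on the first $\lfloor n/16\rfloor$ indices. If $k=\tau_{1/4}\le n/16$, then (2) and Lemma C.3 give
$$\sum_{i\le k}t_ib_i=\langle z_k,\hat x\rangle\ge\frac{1+\mu R}5,\qquad\Big(\sum_{i\le k}t_i^2\Big)^{1/2}\le\frac{4(1+\mu R)}{R\sqrt d}.\tag{10}$$
Take $K=\lfloor R^2d/2000\rfloor$. With high probability $\sum_{i\le K}b_i^2\le4K$. If $k\le K$, then (10) implies $1/5\le8\sqrt{K/(R^2d)}$, which is false. None of the events used depends on $p$ or $\lambda$. ∎

**Proof of (a).** Now $\mu=\lambda$. Let $K=\lfloor c'K_0\rfloor$ with $c'>0$ small. With high probability, $\sum_{i\le K}b_i^2\le4K$ and $|b_1|\le\sqrt d/40$.

Suppose that $k=\tau_{1/4}\le K$. By (10) and Lemma C.2 with $\eta=\eta_*$,
$$|t_1b_1|\le\frac{1+\lambda R}{10},\qquad s_k\le\frac{C(1+\lambda R)}{\sqrt{K_0}}.$$
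The first inequality in (10) then gives $1/10\le C\sqrt{K/K_0}$. This is false for small $c'$. ∎

**Proof of (b).** Here $\lambda=1/R$ and $\varepsilon=1/4$. By (3), $G(0)=3/2$ and $|x_k|\le3$.

Put $\theta_{\min}=1/(800n)$. Since $\psi_\theta\le n\theta^2/2$, every $z_k$ with $k<\tau_{1/4}$ is $\theta_{\min}$-regular. Thus (5) and (6) give $\tau_{1/4}\le Cn$ with high probability.

Let $K=\lceil K_0(\log n)^B\rceil$, where $B$ is a large absolute constant. If $2K>c_1n$, the preceding bound proves (b). We may therefore assume that $2K\le c_1n$. In particular, $\eta_*^5\le1/\log n$. The constants below do not depend on $B$.

*Step 1: Upper bounds on the steps.* Let $\delta=C_3\eta_*^2\le1/2$. By Lemma C.1 and (G1), with high probability
$$D(a_1,2\sqrt d(1-\delta))\ge c\sqrt n\,\delta^{7/4}.$$
If $2\sqrt d(1-\delta)|t_1|>\lambda$, it follows that
$$|x_1|\ge c\sqrt{n/(R^2d)}\;\delta^{7/4}=cC_3^{7/4}.$$
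For large $C_3$, this contradicts $|x_1|\le3$. Hence
$$|t_1|\le\bar t:=\frac{1+2C_3\eta_*^2}{2R\sqrt d}.$$

Put $s_*=K_0^{-1/2}=\eta_*/(R\sqrt d)$. For each $k\le K$, apply Lemma C.2 with $\eta\in[\eta_*,1]$ defined by $c_1n\eta^5=K_0+k$. With high probability,
$$s_k\le Cs_*(1+k/K_0)^{1/5}\qquad(k\le K).\tag{11}$$

*Step 2: The smoothing gap at $z_1$.* We claim that, with high probability,
$$\psi_s(z_1)\le C\big(s/s_*+(s/s_*)^7\big)\qquad\text{for all }s>0.\tag{12}$$
The function $t\mapsto\mathbb E_gD(ta_1+sg,\lambda)^2$ is even and convex. Therefore
$$2\psi_s(z_1)\le\Psi_s(a_1)^2,\qquad\Psi_s(a):=\big(\mathbb E_gD(\bar ta+sg,\lambda)^2\big)^{1/2}.$$

For $s\ge s_*$, write $s=\eta/(R\sqrt d)$ with $\eta\ge\eta_*$. Then $\sqrt{\bar t^2+s^2}\le(1+C\eta^2)/(2R\sqrt d)$. Use Lemma C.1 when $C\eta^2\le1$, and the bound $D(z,\lambda)\le|z|$ otherwise. In both cases,
$$\mathbb E\Psi_s(a_1)^2\le\frac{Cn\eta^7}{R^2d}=C(s/s_*)^7.$$

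The function $\Psi_s$ is $\bar t$-Lipschitz, and $\bar t\le d^{-1/2}$. It therefore exceeds its mean by $s/s_*$ with probability at most $\exp(-d(s/s_*)^2/2)$. Sum these probabilities over $s=2^js_*$, $j\ge0$. Monotonicity then gives (12) for $s\ge s_*$, and convexity gives it for $s<s_*$.

*Step 3: Regularity of the iterates.* Put $u_k=(3/c_0)(K_0+k)\log\log n$. Let $\theta_k$ be the largest number $2^j\theta_{\min}$, $j\ge0$, that does not exceed
$$c_3\min\{s_k/\sqrt{K_0},\ 1/u_k\},$$
where $c_3>0$ is a small absolute constant. If there is no such number, let $\theta_k=\theta_{\min}$.

Conditionally on $a_1$, apply Proposition A.3 to $z_1,\dots,z_k$ with $u=u_k$. Do this for every $k\le K$ and each of the $O(\log n)$ possible values of $\theta$. All these conclusions hold with high probability.

If $\theta_k>\theta_{\min}$, then $s_k\le\sigma\le2s_k$. By (11), $\log(\sigma/\theta_k)\le C\log n$. Since $t_i^2/v_i\le\log(v_i/v_{i+1})$, we have $\sum_it_i^2/v_i\le C\log n$. Concavity of the logarithm gives
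$$H\le k+C\log n+(K_0+k)\log\big(1+C\log n\log\log n\big)\le c_0u_k.$$
Proposition A.3, together with (11) and (12), now yields
$$\frac{\psi_{\theta_k}(z_k)}{\theta_k}\le C\theta_k\Big(\frac{\sqrt{K_0}}{s_k}+u_k\Big)\le\frac1{1600}$$
for small $c_3$. Hence $z_k$ is $\theta_k$-regular whenever $k\le K$ and $k<\tau_{1/4}$.

*Step 4: Counting the steps.* Put $\ell=\lceil K_0\rceil$. By (6), with high probability at least half of the steps are good in every run of at least $\ell$ steps up to time $K$. Suppose that $\tau_{1/4}>K$. Then $s_{\ell+1}\ge\theta_{\min}/2$.

The product $s_ku_k$ is nondecreasing. If $s_{k+\ell}u_{k+\ell}<\sqrt{K_0}$, then $\theta_i\ge cs_k/\sqrt{K_0}$ for $k\le i\le k+\ell$. In that case (5) gives
$$(1+c)s_k^2\le s_{k+\ell}^2<1.$$
This can happen for only $O(\log n)$ consecutive blocks of length $\ell$. Thus $s_ku_k\ge\sqrt{K_0}$, and consequently $\theta_k\ge c/u_k$, for all $k\ge k_1:=\lceil CK_0\log n\rceil$.

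For $k_1\le k\le K/2$, the decrease of $G$ between times $k$ and $2k$ is therefore at least
$$ck/u_{2k}\ge c/\log\log n.$$
There are at least $(B-2)\log\log n$ successive doublings between $k_1$ and $K$. For large $B$, the total decrease exceeds $G(0)=3/2$, which contradicts (3). Hence $\tau_{1/4}\le K$. ∎
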